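\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Qb}{\bar{Q}}
\newcommand{\eo}{e_{\mathrm{out}}}
\newcommand{\av}[1]{\langle #1\rangle_T}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}

\title{\textbf{When Engines Keep Their Own Schedules\\ \large Rent Dissipation in the Crawlable Commons without Concavity, Symmetry or Stationarity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Peyronnet models the crawlable web as a commons exploited by generative search engines, and shows that competition dissipates its rent. That theorem assumes a concave steady-state value, equal market shares, constant extraction rates and undiscounted payoffs. We remove these four restrictions from the dissipation result and determine its order.

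The market enters through one number $\tau$, equal to $e^*/(m+1)$ for $m$ equal engines, where $e^*$ is the erosion threshold. Each engine commits to an arbitrary measurable schedule of rates, and all discount at a rate $\rho\ge0$. In every Nash equilibrium, the long-run average rent is $O(\tau)$. If $\min(\rho,1)$ exceeds a constant multiple of $\tau$, the corpus goes extinct in every equilibrium. If the volume stays bounded away from zero, the sum of $\min(\rho,1)$ and the rent is of order exactly $\tau$.

We construct such surviving equilibria in two cases. The first allows any shares, when erosion precedes opting out, $\rho/\tau$ is small and the initial volume is suitable. The second allows any quality distribution, when the engines are equal, numerous and do not discount. In Peyronnet's numerical example, the mean rate of the latter equilibria tends to $11/14$, strictly above the erosion threshold.
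\end{abstract}

\section{Introduction}\label{sec:intro}

A generative search engine lives on pages that others pay to produce. Each answer that replaces a visit takes some revenue from the publishers, and so slows the renewal of the corpus the engine reads. When several engines read the same corpus, each of them feels only part of this damage.

Peyronnet \cite{P} turns this observation into a model, the \emph{crawlable commons}. A constant extraction rate keeps the corpus alive exactly when it lies below an \emph{erosion threshold} $e^*$. The central result \cite[Theorem~3]{P} concerns $m$ competing engines. Their sustainable symmetric equilibrium rate rises to $e^*$ with $m$, the corpus survives for every $m$, and the \emph{rent}, the total payoff of the engines, tends to zero.

That theorem has four restrictions. The steady-state value of the commons must be concave, which the model does not imply. The engines must have equal shares. Their rates must be constant in time. They must not discount. We ask which conclusions belong to the model and which belong to these restrictions.

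Our main result, Theorem~\ref{thm:main}, needs none of the four. It covers every Nash equilibrium of the game in which engines commit to time-dependent schedules. We attach to the market shares an \emph{effective size} $\tau$. The long-run average rent is always $O(\tau)$, and every equilibrium whose volume stays bounded away from zero satisfies
\[
\min(\text{discount rate},1)\;+\;\text{long-run average rent}\;\asymp\;\tau ,
\]
with constants that depend on the commons alone. Dissipation therefore belongs to the model. The other two conclusions do not. Under any positive discount rate, a large but finite number of equal engines drives the corpus to extinction in every equilibrium. Without discounting, the mean equilibrium rate can converge to a limit above $e^*$ while the corpus survives.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the game. Section~\ref{sec:constant} treats constant rates without concavity or equal shares. Section~\ref{sec:schedules} proves the main theorem. Section~\ref{sec:existence} constructs surviving equilibria in two cases, which shows that the orders in that theorem are attained. Appendix~\ref{sec:appendix} works out the numerical example of \cite{P}.

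\section{Related work}\label{sec:related}

We group earlier results by the kind of game they solve.

\medskip
\emph{\bf Static competition.} Rent dissipation goes back to Gordon \cite{gordon}. The closest result to ours is \cite[Theorem~3]{P}; a concave game on steady states is also solved in \cite{vahmian}. With constant rates, the game of \cite{P} is a Cournot game with zero costs and capacities. For identical firms, existence without concavity is classical \cite{mcmanus,roberts}, and the effect of entry is studied in \cite{amir}. The existence proof in Theorem~\ref{thm:constant} is the ordinal potential argument of Monderer and Shapley \cite{monderer}, and we claim no novelty for it.

\medskip
\emph{\bf Dynamic commons.} Clark showed that impatience can make extinction optimal \cite{clark73}, and studied competing harvesters in \cite{clark80}. Explicit equilibria are known for particular functional forms \cite{levhari,defeo}. In one such game, Mitra and Sorger \cite{mitra} find an extinction threshold that depends on the number of players and on their impatience. These works exhibit particular equilibria. Theorem~\ref{thm:main} bounds all equilibria in schedules, with no concavity and uniformly in the shares. When strategies may react freely to the stock, many outcomes become equilibria \cite{benhabib,akao}, so some restriction on strategies is to be expected.

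\medskip
\emph{\bf Methods.} Our shadow values are the costates of optimal control. Theorem~\ref{thm:exist}~(a) uses the integration by parts of Spence and Starrett \cite{spence}. Theorem~\ref{thm:exist}~(b) uses the Cournot objective of Bergstrom and Varian \cite{bergstrom} and the relaxed controls of \cite{warga}. That nonconvexity can make a single owner harvest in pulses is also known \cite{lewis}.

\medskip
To our knowledge, the uniform bounds of Theorem~\ref{thm:main} and the equilibria of Theorem~\ref{thm:exist}~(b) are new.

\section{The model}\label{sec:model}

\subsection{The commons}

We keep the model of \cite{P} and normalize its capacity to $1$. Publisher quality $\theta$ has a continuous positive density $f$ on $[0,1]$. The parameters satisfy $0<\kappa<\omega<r$ and $\pi,\lambda_0,\delta>0$. The opt-out threshold is $\eo=1-(\omega-\kappa)/r$. At extraction rate $e$, the open publishers are those with $\theta\le\bar\theta(e)$, where $\bar\theta(e)=1$ for $e\le\eo$ and $\bar\theta(e)=\kappa/(\omega-r(1-e))$ beyond. Quality, renewal and depreciation are
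\[
\Qb(e)=\Ex[\theta\mid\theta\le\bar\theta(e)],\qquad
n(e)=\pi r(1-e)\int_0^{\bar\theta(e)}\theta f(\theta)\,d\theta,\qquad
\lambda(e)=\lambda_0+\delta e .
\]
At aggregate rate $E(t)$, the volume $N(t)\in(0,1)$ follows
\begin{equation}\label{eq:N}
\dot N=N\,b(E,N),\qquad b(e,N):=n(e)(1-N)-\lambda(e).
\end{equation}
Write $\nu=n(0)$ and $\beta(e)=b(e,0)$. As in \cite{P}, we assume $\nu>\lambda_0$, and $e^*\in(0,1)$ is the unique zero of $\beta$. A constant rate $e<e^*$ leads to the volume $N^*(e)=1-\lambda(e)/n(e)$. A constant rate $e\ge e^*$ leads to extinction. The steady-state value is $\Phi=\Qb N^*$ on $[0,e^*]$, and $\Phi=0$ beyond. We never assume that $\Phi$ is concave.

The definitions give three facts.
\begin{itemize}
\item[(F1)] The functions $n$ and $\Qb$ are nonincreasing and $C^1$ on each of $[0,\eo]$ and $[\eo,1]$, with $n(1)=0$ and $0<\Qb(1)\le\Qb\le1$. We fix $L\ge1$ such that both are $L$-Lipschitz and
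\[
\delta(e'-e)\le b(e,N)-b(e',N)\le L(e'-e)\qquad(e\le e').
\]
\item[(F2)] We have $n(e)\le\nu(1-e)$ and $\Qb(e)\le\Qb(0)$, with equality on $[0,\eo]$.
\item[(F3)] There is $\gamma>0$ with $\Qb'\le-\gamma$ on $[\eo,1]$. Indeed $\bar\theta'$ is continuous and negative there, and $v\mapsto\Ex[\theta\mid\theta\le v]$ has a continuous positive derivative on $[\kappa/\omega,1]$.
\end{itemize}
The letters $c$ and $C$ denote positive constants that depend only on $f,r,\omega,\kappa,\pi,\lambda_0,\delta$. They never depend on the market, the discount rate or the initial volume.

\subsection{The engines}

Engine $i\in\{1,\dots,m\}$ serves a share $s_i>0$ of the queries, with $\sum_i s_i=1$. If its extraction rate is $e_i$, we call $q_i=s_ie_i\in[0,s_i]$ its \emph{load}. The aggregate rate and the instantaneous payoffs are
\[
E=\sum_i q_i,\qquad u_i=q_i\,\Qb(E)\,N .
\]
For $s_i=1/m$, these are the payoffs of \cite{P}.

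A \emph{schedule} is a measurable function $q_i:\mathbb R_+\to[0,s_i]$. Write $\av{g}=\frac1T\int_0^Tg\,dt$. A profile of schedules is an \emph{equilibrium} at discount rate $\rho\ge0$ if, whenever one engine changes its schedule, its new payoff $\tilde u_i$ satisfies
\[
\int_0^\infty \me^{-\rho t}(\tilde u_i-u_i)\,dt\le0\quad\text{if }\rho>0,\qquad
\limsup_{T\to\infty}\av{\tilde u_i-u_i}\le0\quad\text{if }\rho=0 .
\]
It is \emph{sustainable} if $\inf_tN(t)>0$. The \emph{rent} up to time $T$ is $R_T=\av{\sum_iu_i}$. It is an undiscounted average for every $\rho$.

\subsection{The effective size}

Let $S(z)=\sum_i\min(s_i,z)$. The \emph{effective size} of the market is the unique $\tau>0$ with
\[
\tau+S(\tau)=e^* .
\]
Equal shares give $\tau=e^*/(m+1)$. Let $z\ge\tau$, let $k$ be the number of engines with $s_i>z$, and let $F$ be the total share of the others. Since $S(\tau)\le F+k\tau$,
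\begin{equation}\label{eq:fringe}
e^*-F\le(k+1)\tau,\qquad\text{with equality if }z=\tau .
\end{equation}

\section{Constant rates}\label{sec:constant}

In this section only, loads and deviations are constant and $\rho=0$, as in \cite{P}. Engine $i$ earns $q_i\Phi(E)$, and the rent is $E\Phi(E)$.

\begin{theorem}[constant rates without concavity]\label{thm:constant}
\leavevmode
\begin{itemize}
\item[(a)] Every market has a sustainable equilibrium. One can be selected so that its aggregate rate weakly increases whenever $S$ increases pointwise. For equal shares, the selected equilibrium is symmetric and its rate is nondecreasing in $m$.
\item[(b)] In every sustainable equilibrium, both $e^*-E$ and the rent lie between $c\tau$ and $C\tau$. As $\tau\to0$, uniformly over markets and such equilibria,
\[
e^*-E=(1+o(1))\,\tau,\qquad E\Phi(E)=\bigl(e^*|\Phi'_-(e^*)|+o(1)\bigr)\,\tau .
\]
\item[(c)] Along a sequence of markets, $\tau\to0$ if and only if $\liminf\sum_{i:\,s_i\le z}s_i\ge e^*$ for every $z>0$.
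\end{itemize}
\end{theorem}

\begin{proof}
(a) The function $\Phi(E)\prod_iq_i$ has a positive maximum. It equals the payoff of engine $i$ times a factor that $i$ does not control, so each maximizer is a sustainable equilibrium. For given $E\in(0,1)$, the product $\prod_iq_i$ is largest at $q_i=\min(s_i,z(E))$, where $S(z(E))=E$. The logarithm of this largest value has derivative $1/z(E)$, except at finitely many points. We select the largest maximizer on $(0,e^*)$ of $\log\Phi(E)+\int^Edv/z(v)$. Raising $S$ lowers $z(\cdot)$ and so adds a nondecreasing function to this objective. Its largest maximizer cannot decrease.

(b) On $[0,e^*]$ we have $\lambda_0\le n\le\nu$ and $(N^*)'\le-\delta/\nu$. Hence the one-sided derivatives of $\Phi$ lie in some interval $[-C,-c]$. Put $g=e^*-E>0$. Then $\Phi(E)/|\Phi'_\pm(E)|\in[g/\Gamma,\Gamma g]$ for a constant $\Gamma\ge1$.

No engine plays $0$, since a small load earns a positive payoff. The first-order conditions give $q_i\le\Phi/|\Phi'_-|$, and $q_i\ge\Phi/|\Phi'_+|$ unless $q_i=s_i$. Therefore $S(g/\Gamma)\le E\le S(\Gamma g)$, and
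\[
g/\Gamma+S(g/\Gamma)\le e^*\le\Gamma g+S(\Gamma g).
\]
This says $g/\Gamma\le\tau\le\Gamma g$. Also $E\ge S(g/\Gamma)\ge g/\Gamma$, so $E\ge e^*/(1+\Gamma)$ and the rent is of order $g$. Finally, $\Phi$ is $C^1$ on a closed left neighborhood of $e^*$. As $g\to0$, we may therefore take $\Gamma=1+o(1)$.

(c) At most $1/z$ shares exceed $z$, so $e^*\le\sum_{s_i\le z}s_i+(1+1/z)\tau$. This proves necessity. Conversely, the condition gives $z+S(z)>e^*$ eventually, that is $\tau<z$.
\end{proof}

Remark~4 of \cite{P} suggests that concentration governs the outcome when shares are unequal. Part (c) gives the exact condition: the rent vanishes when negligible engines serve at least a fraction $e^*$ of the queries. One engine may keep the remaining share $1-e^*$, so the Herfindahl index need not tend to zero.

\section{Arbitrary schedules}\label{sec:schedules}

We now let the loads depend on time and allow discounting.

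\begin{theorem}[rent dissipation and extinction]\label{thm:main}
There are constants $c,C>0$ such that, for every market, every initial volume and every $\rho\ge0$, every equilibrium in schedules satisfies the following.
\begin{itemize}
\item[(a)] $\limsup_TR_T\le\limsup_T\av{N}\le C\tau$.
\item[(b)] If $\min(\rho,1)\ge C\tau$, then $N(t)\to0$.
\item[(c)] If the equilibrium is sustainable, then $\min(\rho,1)+\liminf_TR_T\ge c\tau$.
\end{itemize}
\end{theorem}

An engine holds back only if the corpus is valuable to it at the margin. The proof shows that the corpus cannot carry enough marginal value for many engines at once. We write $n$ and $b$ for $n(E(t))$ and $b(E(t),N(t))$. Terms $o(1)$ tend to zero as $T\to\infty$, for a fixed equilibrium.

\subsection{Shadow values}

Let $G(t,v)=\exp(-\int_t^vnN)$. Equation~\eqref{eq:N} gives
\[
\partial_v\bigl[(1+N(v))G\bigr]=-(\lambda+2nN)N(v)G,\qquad
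\partial_t\bigl[(1-N(t))G\bigr]=\lambda N(t)G .
\]
Hence, for any profile,
\begin{equation}\label{eq:memory}
\int_t^\infty N(v)G(t,v)\,dv\le\frac2{\lambda_0},\qquad
\int_0^vN(t)G(t,v)\,dt\le\frac1{\lambda_0}.
\end{equation}
These bounds hold even if the volume comes arbitrarily close to zero. The \emph{shadow value} of engine $i$ is $\psi_i(t)=\int_t^\infty\me^{-\rho(v-t)}G(t,v)u_i(v)\,dv$. It satisfies
\begin{equation}\label{eq:psi}
\dot\psi_i=(\rho+nN)\psi_i-u_i,\qquad 0\le\psi_i\le\frac{2s_i}{\lambda_0},\qquad
\psi_i(t)\le\frac{s_i}\rho\sup_{v\ge t}N(v)\ \text{ if }\rho>0 .
\end{equation}

Set $q_0=\Qb(1)/(2L)\le1/2$, $c_1=q_0/2$ and $C_1=2/\delta>c_1$. We measure too little and too much extraction by
\[
\xi_i^\up=\bigl(\min(s_i,q_0)-q_i\bigr)^+\one_{\{\psi_i<c_1N\}},\qquad
\xi_i^\dn=q_i\one_{\{\psi_i>C_1N\}},\qquad
\xi=\sum_i(\xi_i^\up+\xi_i^\dn).
\]

\begin{lemma}[first-order conditions]\label{lem:foc}
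In an equilibrium, $\av{N\xi}\to0$. If $\rho>0$, then $\xi=0$ almost everywhere. The same statements for $\xi_i^\up$ alone use only deviations that raise the load of engine $i$.
\end{lemma}

\begin{proof}
Let $h=N\xi_i^\up$ or $h=-N\xi_i^\dn$. For small $\varepsilon>0$, let engine $i$ deviate to the feasible schedule $\tilde q_i=q_i+\varepsilon h$. Tildes mark the resulting quantities. By (F1),
\[
b(E,\tilde N)-b(\tilde E,\tilde N)=\varepsilon hD,\qquad
\tilde q_i\Qb(\tilde E)-q_i\Qb(E)=\varepsilon hP,
\]
with $D(t)\in[\delta,L]$ and $P(t)\in[\Qb(1)-Lq_i,1]$. The function $w=N/\tilde N-1$ satisfies $w(0)=0$ and
\[
\dot w=-nNw+\varepsilon(1+w)Dh .
\]
Since $|h|\le N$, the second bound in \eqref{eq:memory} gives $|w(v)|\le(\varepsilon L/\lambda_0)(1+\sup_{[0,v]}|w|)$. So $w=O(\varepsilon)$ uniformly in time, and
\[
\tilde u_i-u_i=\varepsilon hPN-u_iw+O(\varepsilon^2).
\]
By \eqref{eq:psi}, the derivative of $\me^{-\rho t}\psi_iw$ is $\me^{-\rho t}[-u_iw+\varepsilon\psi_i(1+w)Dh]$. Therefore
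\[
\me^{-\rho t}(\tilde u_i-u_i)=\me^{-\rho t}\bigl[\varepsilon h(PN-D\psi_i)+O(\varepsilon^2)\bigr]+\frac d{dt}\bigl(\me^{-\rho t}\psi_iw\bigr).
\]
Where $h>0$, we have $q_i<q_0$ and $\psi_i<c_1N$, so $PN-D\psi_i\ge\Qb(1)N/4$. Where $h<0$, we have $PN-D\psi_i\le-N$. In both cases $h(PN-D\psi_i)\ge\Qb(1)N|h|/4$.

We integrate, use the equilibrium condition and the boundedness of $\psi_iw$, and let $\varepsilon\to0$. For $\rho>0$ this gives $h=0$ almost everywhere. For $\rho=0$ it gives $\av{N|h|}\to0$. Since $h^2\le N|h|$, the Cauchy--Schwarz inequality then gives $\av{|h|}\to0$.
\end{proof}

\subsection{Small and large engines}

Fix a volume $x>0$ and a share $z\in[\tau,q_0]$. Let $B=\{i:s_i>z\}$ be the set of large engines, $k=|B|$ and $q_B=\sum_{i\in B}q_i$. Put $\eta=L(k+1)\tau$, $a=C_1x$, $\Theta=2C_1/c_1>1$, and
\[
\Lambda=\sum_{i\in B}(\psi_i-a)^+,\qquad Y=\Lambda-\frac2\delta(N-x)^+,\qquad d=\eta+L\xi-b .
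\]
The function $Y$ is bounded and Lipschitz.

\begin{lemma}[a differential inequality]\label{lem:lyap}
Suppose that $\psi_j(t)\le c_1x$ for all $j\notin B$ and $t\ge t_0$. Then, for almost every $t\ge t_0$:
\begin{itemize}
\item[(a)] if $N>x$, then $d\ge\delta q_B$, and $d\ge\lambda_0$ when $k=0$;
\item[(b)] if $N\ge\Theta x$, then $(q_B+\xi)/z+\Lambda/a\ge k$;
\item[(c)] $\dot Y\ge(\rho+nN)\Lambda+\delta^{-1}N(d-2\eta)\one_{\{N>x\}}-(1+2L/\delta)N\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $N>x$, each $j\notin B$ has $q_j=s_j-\xi_j^\up$. By \eqref{eq:fringe}, $E-q_B\ge e^*-(k+1)\tau-\xi$. By (F1),
\[
b\le\beta(E-q_B)-\delta q_B\le\eta+L\xi-\delta q_B .
\]
If $k=0$, then $E\ge1-\xi$, so $b\le n-\lambda_0\le L\xi-\lambda_0$.

(b) Let $i\in B$. Either $\psi_i\ge c_1N\ge2a$, so that $(\psi_i-a)^+\ge a$, or $q_i+\xi_i^\up\ge z$. Sum over $i$.

(c) By \eqref{eq:psi}, $\dot\Lambda\ge(\rho+nN)\Lambda-N\sum_{i\in B}q_i\one_{\{\psi_i>a\}}$. If $N\le x$, then $\psi_i>a$ implies $q_i=\xi_i^\dn$, so the last sum is at most $\xi$. If $N>x$, it is at most $d/\delta$ by (a). The other term of $Y$ has derivative $(2/\delta)N(d-\eta-L\xi)\one_{\{N>x\}}$. Adding the two gives (c).
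\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) The first inequality holds because $\sum_iu_i\le N$. For the second, let $z=\Gamma\tau$, with a constant $\Gamma\ge1$ chosen below. If $z>q_0$, the bound $N\le1$ suffices. Otherwise take $x=2z/(c_1\lambda_0)$. By \eqref{eq:psi}, Lemma~\ref{lem:lyap} applies with $t_0=0$.

We claim that, with a constant $c_2>0$ independent of $\Gamma$,
\[
n\Lambda+d/\delta+\xi\ge c_2(k+1)z\qquad\text{whenever }N\ge\Theta x .
\]
If $k=0$ or $n<\lambda_0/2$, then $d\ge\lambda_0/2$, while $(k+1)z\le2$. Otherwise $na\ge\lambda_0a/2\ge z$. Parts (a) and (b) of the lemma then bound the left side below by $kz\ge(k+1)z/2$. This proves the claim.

Now average part (c) of the lemma. Since $Y$ is bounded, $d\ge0$ on $\{N>x\}$ and $\av{N\xi}\to0$,
\[
c_2(k+1)z\,\av{N\one_{\{N\ge\Theta x\}}}\le\frac{2L(k+1)\tau}\delta\av{N}+o(1).
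\]
With $\Gamma=\max(1,4L/(c_2\delta))$, this gives $\av{N}\le\Theta x+\frac12\av N+o(1)$. Hence $\limsup\av N\le2\Theta x\le C\tau$.

\medskip
(b) Let $\rho_1=\min(\rho,1)$. We assume that $\rho_1/\tau$ exceeds a large constant, so $\rho>0$ and $\xi=0$ almost everywhere. Suppose that $M=\limsup N(t)>0$. Choose $t_0$ with $N\le2M$ on $[t_0,\infty)$, and set
\[
x=\frac M{6\Theta},\qquad z=\frac{c_1\rho_1}{12\Theta},\qquad\text{so that }a=\frac{c_1M}{12}.
\]
Then $\tau\le z\le q_0$, and the last bound in \eqref{eq:psi} shows that Lemma~\ref{lem:lyap} applies. If $k=0$, then $E=1$ whenever $N>x$ after $t_0$, which forces $M\le x$. So $k\ge1$ and $\eta\le2Lk\tau$.

We first bound $\Lambda$ from above. On $[t_0,\infty)$, the lemma gives
\begin{equation}\label{eq:Ydot}
\dot Y\ge\rho\Lambda-\frac{4M\eta}\delta\ge\rho Y-\frac{4M\eta}\delta .
\end{equation}
If $Y$ ever exceeded $4M\eta/(\delta\rho)$, it would grow without bound. Hence, on $[t_0,\infty)$,
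\begin{equation}\label{eq:Ybound}
-\frac{4M}\delta\le Y\le\frac{4M}\delta\cdot\frac\eta\rho,\qquad
\Lambda\le\frac{4M}\delta\Bigl(1+\frac\eta\rho\Bigr).
\end{equation}

We next bound $\Lambda$ from below on an interval. Let $\ell=1/\eta$, choose $t_1\ge t_0+\ell$ with $N(t_1)\ge M/2$, and let $J=[t_1-\ell,t_1]$. Whenever $N>x$ we have $b\le\eta$. Going backward from $t_1$, we obtain $N\ge M/(2\me)>\Theta x$ on $J$. Moreover
\[
\delta\int_Jq_B\le\int_Jd=1+\log\frac{N(t_1-\ell)}{N(t_1)}\le1+\log4\le3 .
\]
Part (b) of the lemma gives $\int_J\Lambda\ge a\,(k\ell-3/(\delta z))$. Since $k\ell\ge1/(2L\tau)$ and $z/\tau$ is large,
\begin{equation}\label{eq:Llow}
\int_J\Lambda\ge\frac{ak\ell}2\ge\frac a{4L\tau}.
\end{equation}

Comparing \eqref{eq:Ybound} with \eqref{eq:Llow} gives $k\le\frac{96}{c_1\delta}(1+2Lk\tau/\rho)$. As $\rho/\tau$ is large, $k\le192/(c_1\delta)$, and then $\eta\le\rho$. So $|Y|\le4M/\delta$ on $J$. Integrating the first inequality of \eqref{eq:Ydot} over $J$ yields
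\[
\frac{8M}\delta\ge\frac{\rho a}{4L\tau}-\frac{4M}\delta,\qquad\text{that is}\qquad\frac\rho\tau\le\frac{576L}{c_1\delta}.
\]
This is false when $\rho_1/\tau$ is large enough. Hence $M=0$.

\medskip
(c) We may assume $\rho\le1$, since $\tau<1$. We first bound the volume from below. Let $N_0=\inf N>0$, so that $\av\xi\to0$. By \eqref{eq:psi},
\[
\frac d{dt}\log(\psi_i+N_0)\le\rho+\nu N-\frac{u_i}{\psi_i+N_0}\le\rho+\nu N-\frac{\Qb(1)}{C_1+1}\,(q_i-\xi_i^\dn).
\]
The logarithm is bounded, so $\av{q_i}\le C(\rho+\av N)+o(1)$ for every $i$. Take $B=\{i:s_i>\tau\}$ and $k=|B|$. The equality case of \eqref{eq:fringe} gives $E\le e^*-(k+1)\tau+q_B$. By (F1), $\beta(E)\ge\delta(k+1)\tau-Lq_B$. Since $\log N$ is bounded and has derivative $\beta(E)-nN$, we also have $\av{\beta(E)}\le\nu\av N+o(1)$. Together, these give
\[
\delta(k+1)\tau\le C(k+1)(\rho+\av N)+o(1).
\]

It remains to show that $\av N\le CR_T+o(1)$. If every $\psi_i$ is below $c_1N$, then $E+\xi\ge S(q_0)\ge q_0$. So if $E+\xi<q_0$, some $\psi_i$ is at least $c_1N$, and $n\ge n(1/2)>0$. In all cases,
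\[
N\le C\Bigl(E+\xi+n\sum_i\psi_i\Bigr).
\]
Multiply by $N$ and average. We have $\av{EN}\le R_T/\Qb(1)$, and $\av{nN\psi_i}\le\av{u_i}+o(1)$ by \eqref{eq:psi}. Thus $\av{N^2}\le CR_T+o(1)$. Finally, averaging $\dot N\ge N(\beta(0)-\nu N-LE)$ gives
\[
\beta(0)\av N\le\nu\av{N^2}+L\av{EN}+o(1)\le CR_T+o(1).\qedhere
\]
\end{proof}

For equal shares, part (a) gives the rate $1/m$ for the dissipation proved in \cite{P}, over all equilibria in schedules. Part (b) shows that survival at every $m$ requires $\rho=0$. For $0<\rho\le1$, about $C/\rho$ engines are enough for extinction, although each of them foresees it.

\begin{remark}[ruin]\label{rem:ruin}
Part (c) needs sustainability, and part (b) is not vacuous. Suppose every share is at most $\min(q_0,\lambda(1)/(2L))$. Then full extraction by all is an equilibrium for every $\rho\ge0$. Indeed, let $p=s_i\Qb(1)/(\rho+\lambda(1))$. When the others extract fully, any load $\tilde q_i$ gives
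\[
\tilde u_i+p\,(\dot{\tilde N}-\rho\tilde N)\le\tilde N(s_i-\tilde q_i)\bigl(pL-\Qb(1)/2\bigr)\le0,
\]
with equality at $\tilde q_i=s_i$. Integrating against $\me^{-\rho t}$ proves the claim.
\end{remark}

\subsection{Engines that react to the volume}

A \emph{conserving rule} is a function $q_i(t,N)\in[0,s_i]$ that is measurable in $t$, uniformly Lipschitz in $N$ and nondecreasing in $N$. It never extracts more because the corpus is smaller. Schedules are conserving rules, and equilibria in these rules are defined as before.

\begin{corollary}[conserving rules]\label{cor:rules}
Suppose the engines of share at most $\sigma$ together serve at least a fraction $e^*$ of the queries. In every equilibrium in conserving rules, $\limsup_T\av N\le C\sigma$. If $\min(\rho,1)\ge C\sigma$, then $N(t)\to0$. For equal shares, one may take $\sigma=1/m$.
\end{corollary}

\begin{proof}
Consider the loads realized in the equilibrium as schedules. Let engine $i$ switch to a schedule with higher loads. By the comparison principle for scalar differential equations, the volume weakly falls, so the others weakly reduce their loads. Volume and quality are then at least what they would be if the others kept their realized schedules. Engine $i$ therefore does at least as well as against those schedules. Hence Lemma~\ref{lem:foc} holds for $\xi^\up=\sum_i\xi_i^\up$.

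We may assume $\sigma\le q_0$. Suppose that, from some time on, $\psi_j\le c_1x$ for all $j$ with $s_j\le\sigma$. Whenever $N>x$ after that time, $E\ge e^*-\xi^\up$, and so
\[
b\le-n(e^*)N+L\xi^\up\le-\lambda_0x+L\xi^\up .
\]
By \eqref{eq:psi}, we can take $x=2\sigma/(c_1\lambda_0)$. Averaging the derivative of $(N-x)^+$ gives $\av{N\one_{\{N>x\}}}\to0$, which proves the first claim. If $\rho\ge4\sigma/c_1$ and $M=\limsup N>0$, we can take $x=M/2$. Then $\xi^\up=0$ almost everywhere and $\limsup N\le M/2$, a contradiction.
\end{proof}

\section{Surviving equilibria}\label{sec:existence}

The equilibria of Theorem~\ref{thm:constant} need not resist time-dependent deviations (Appendix~\ref{sec:appendix}). We now build equilibria that do. Let $I(e)=\int_0^e\Qb$.

\begin{theorem}[existence]\label{thm:exist}
\leavevmode
\begin{itemize}
\item[(a)] Suppose $e^*\le\eo$. For every market and every $\rho\in[0,(\nu+\delta)\tau]$, some constant loads form a sustainable equilibrium in schedules, from a suitable initial volume. If $\rho=0$, the initial volume is arbitrary.
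\item[(b)] Suppose the shares are equal and $\rho=0$, with no further condition on the commons. For every large enough $m$ and every initial volume, there is a symmetric sustainable equilibrium in schedules. Its rate has a long-run distribution $\mu_m$. Every weak limit point $\mu$ of $(\mu_m)$ satisfies $\int\beta\,d\mu=0$ and is carried by the maximizers of $I+p\beta$ on $[0,1]$, for some $p>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Put
\[
D(N)=\delta+\nu(1-N),\qquad\varphi(N)=1-\frac{\lambda(1)}{D(N)},\qquad Z(N)=\int_0^N\frac{dv}{D(v)} .
\]
By (F2), $b(e,N)\le D(N)(\varphi(N)-e)$, with equality for $e\le\eo$. The function $\varphi$ is decreasing and concave, with $\varphi(0)=e^*$ and $\varphi(N^*(0))=0$. The function $Z$ is convex.

Let $z(N)=-N\varphi'(N)+\rho/D(N)$. Since $z(0)\le\tau$, we have $S(z(0))<\varphi(0)$. At $N^*(0)$ the inequality is reversed. So $S(z(\hat N))=\varphi(\hat N)$ for some $\hat N\in(0,N^*(0))$. Take $q_i=\min(s_i,z(\hat N))$. Then $E=\varphi(\hat N)<e^*$, and $\hat N=N^*(E)$.

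Fix $i$, and let $X=E-q_i$ and $\alpha=q_i/z(\hat N)\in(0,1]$. Either $\alpha=1$ or $q_i=s_i$, so every deviation satisfies $\tilde q_i\le\alpha\tilde q_i+(1-\alpha)q_i$. It also satisfies $\frac d{dt}Z(\tilde N)\le\tilde N(\varphi(\tilde N)-X-\tilde q_i)$. Therefore
\[
\frac{\tilde u_i}{\Qb(0)}+\alpha\Bigl(\frac d{dt}-\rho\Bigr)Z(\tilde N)\le H(\tilde N),\qquad
H(N):=\alpha\bigl[N(\varphi(N)-X)-\rho Z(N)\bigr]+(1-\alpha)q_iN .
\]
The function $H$ is concave and $H'(\hat N)=q_i-\alpha z(\hat N)=0$. So the left side is at most $H(\hat N)$, with equality when $\tilde q_i\equiv q_i$ and $\tilde N\equiv\hat N$. For $\rho>0$, we start at $\hat N$ and integrate against $\me^{-\rho t}$. For $\rho=0$, we average, and note that the constant loads lead to $\hat N$ from any initial volume.

\medskip
(b) The proof has four steps. Define
\[
W(e)=\frac1m\,e\,\Qb(e)+\frac{m-1}m\,I(e).
\]
For large $m$, the slope $W'=\Qb+e\Qb'/m$ lies in $[\Qb(1)/2,1]$. For a probability measure $\mu$ on $[0,1]$, write $\bar n=\int n\,d\mu$ and $A=\frac1m\int e\Qb(e)\,d\mu$.

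\emph{Step 1: a fixed point.} We find $\mu=\mu_m$, $p\in[c_1,C_1]$ and $0<x\le C/m$ such that
\begin{equation}\label{eq:fixed}
\mu\text{ is carried by the maximizers of }W+p\,b(\cdot,x),\qquad\int b(\cdot,x)\,d\mu=0,\qquad A=p\,\bar n\,x .
\end{equation}
Let $x_1=N^*(0)/2$. To a triple $(\mu,p,x)$ with $p\in[c_1,C_1]$ and $x\in[0,x_1]$, associate all triples $(\mu',p',x')$ such that:
\begin{itemize}
\item $\mu'$ is carried by the maximizers of $W+p\,b(\cdot,x)$;
\item $p'$ minimizes $p'\int b(\cdot,x)\,d\mu$ over $[c_1,C_1]$;
\item $x'=\min\bigl(x_1,\,A/(p\max(\bar n,\lambda_0))\bigr)$.
\end{itemize}
With the weak topology on measures, this correspondence has a closed graph and nonempty convex values. Any such correspondence from a nonempty compact convex subset of a Hausdorff locally convex space to itself has a fixed point \cite{glicksberg}.

Consider a fixed point. If $\int b(\cdot,x)\,d\mu>0$, then $p=c_1$ and $W+p\,b(\cdot,x)$ is strictly increasing. So $\mu$ is the point mass at $1$, which contradicts $b(1,x)<0$. If the integral is negative, then $p=C_1$ and $\mu$ is the point mass at $0$, which contradicts $b(0,x)>0$. Hence the integral vanishes. It follows that $\bar n\ge\lambda_0$, and that $\mu$ is not the point mass at $0$, so $A>0$. For large $m$ we have $A/(p\bar n)\le1/(mc_1\lambda_0)<x_1$. This gives \eqref{eq:fixed}.

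\emph{Step 2: no steady deviation is profitable.} Let $(E,E')$ be a random pair such that $E$ has law $\mu$ and $q'=E'-\frac{m-1}mE\in[0,1/m]$. Suppose that $\Ex\,b(E',x')=0$ for some $x'\in(0,1]$. Write $A'=\Ex[q'\Qb(E')]$ and $\bar n'=\Ex\,n(E')\ge\lambda_0$. We claim that, for large $m$,
\begin{equation}\label{eq:static}
A'x'\le Ax .
\end{equation}
The definition of $W$ gives
\[
A'-A=\Ex[W(E')-W(E)]-\Sigma,\qquad\Sigma:=\frac{m-1}m\,\Ex\int_E^{E'}\bigl(\Qb(v)-\Qb(E')\bigr)\,dv .
\]
Let $\zeta=\max(E',\eo)-\max(E,\eo)$. By (F3), $\Sigma\ge\gamma\,\Ex[\zeta^2]/4$ for $m\ge2$.

We have $\Ex\,b(E',x)=\bar n'(x'-x)$. Since $|E'-E|\le1/m$, this gives $x'\le x+L/(m\lambda_0)\le C/m$. By \eqref{eq:fixed}, it also gives $A'\le A-p\bar n'(x'-x)-\Sigma$. Put $\Delta=\bar n'-\bar n$. Using $A=p\bar nx$, we obtain
\begin{equation}\label{eq:gain}
A'x'-Ax\le-p\bigl[\bar n(x'-x)^2+x'\Delta(x'-x)\bigr]-x'\Sigma .
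\end{equation}
If $\Delta(x'-x)\ge0$, the claim follows. Otherwise,
\[
\delta\,\Ex[E'-E]=\bar n'(1-x')-\bar n(1-x)=\Delta(1-x')-\bar n(x'-x)
\]
has the sign of $\Delta$. The function $\chi(e)=n(e)+\nu e$ is $L$-Lipschitz, because $\nu\le L$, and it is constant on $[0,\eo]$ by (F2). Hence
\[
|\Delta|\le\bigl|\Delta+\nu\,\Ex[E'-E]\bigr|=\bigl|\Ex[\chi(E')-\chi(E)]\bigr|\le L\,\Ex|\zeta| ,
\]
and so $\Delta^2\le4L^2\Sigma/\gamma$. The bracket in \eqref{eq:gain} is at least $-(x'\Delta)^2/(4\bar n)$. Therefore
\[
A'x'-Ax\le x'\Sigma\Bigl(\frac{C_1L^2x'}{\gamma\lambda_0}-1\Bigr).
\]
Since $x'\le C/m$, this is nonpositive for large $m$.

\emph{Step 3: the schedule.} Let every engine play the rate $E(t)$ obtained by evaluating the quantile function of $\mu$ at the fractional part of $t^2$. For any bounded Borel function $g$, the substitution $v=t^2$ and Dirichlet's test show that
\begin{equation}\label{eq:osc}
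\int_0^\infty\Bigl(g(E(t))-\int g\,d\mu\Bigr)\,dt\quad\text{converges.}
\end{equation}
In particular, $\mu$ is the long-run distribution of the rate. Let $V(t)=x^{-1}\int_t^\infty b(E(v),x)\,dv$, which tends to zero. By \eqref{eq:N}, the function $y=1/N-1/x-V$ satisfies $\dot y=-\beta(E)(y+V)$. By \eqref{eq:fixed} and \eqref{eq:osc}, $\int_t^v\beta(E)=\bar nx\,(v-t)+O(1)$, uniformly in $t\le v$. Variation of constants gives $y\to0$. So $N(t)\to x>0$, and the average payoff of each engine tends to $Ax$.

\emph{Step 4: arbitrary deviations.} Let one engine deviate. Take horizons $T$ along which its average payoff tends to its upper limit. Along a subsequence, the empirical law of $(\tilde N,E,\tilde E)$ over $[0,T]$ converges weakly on $[0,1]^3$. The limit law has two properties.

First, $E$ has law $\mu$ and is independent of $\tilde N$. Indeed, let $\phi$ be $C^1$ and $g$ continuous. Since $\phi(\tilde N(t))$ is Lipschitz, \eqref{eq:osc} and an integration by parts give $\av{\phi(\tilde N)\,(g(E)-\int g\,d\mu)}\to0$.

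Second, $\Ex[\phi'(\tilde N)\,\tilde N\,b(\tilde E,\tilde N)]=0$ for every $C^1$ function $\phi$, because the integrand is the time derivative of the bounded function $\phi(\tilde N)$.

Hence, for almost every value $x'>0$ of $\tilde N$, the conditional law of $(E,\tilde E)$ satisfies the hypotheses of Step~2. By \eqref{eq:static}, the conditional payoff is at most $Ax$. At $x'=0$ it is zero. So the deviation is not profitable.

Finally, as $m\to\infty$, we have $x\to0$ and $W\to I$ uniformly, while $p$ stays in $[c_1,C_1]$. Passing to the limit in \eqref{eq:fixed} proves the last statement.
\end{proof}

The two theorems fit together. With $\rho=0$, the equilibria just built have a rent of order exactly $\tau$, by Theorem~\ref{thm:main}~(a) and (c). So the bound $C\tau$ on the rent cannot be improved. When $e^*\le\eo$, survival is possible for $\rho\le(\nu+\delta)\tau$ and impossible for $\min(\rho,1)\ge C\tau$. So the extinction threshold also has the right order.

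\begin{remark}[scope]\label{rem:scope}
We do not claim uniqueness, which \cite{P} obtains from concavity for the sustainable symmetric equilibrium in constant rates. We do not prove that sustainable equilibria in schedules exist outside the two cases of Theorem~\ref{thm:exist}. The schedules of part (b) may oscillate ever faster, which the model permits because changing a rate is free. Strategies that punish rivals lie outside Theorem~\ref{thm:main} and Corollary~\ref{cor:rules}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Rent dissipation in the crawlable commons does not depend on concavity, equal shares, constant rates or the absence of discounting. Across all equilibria in schedules, the effective size $\tau$ bounds the long-run rent. Up to constants, it also bounds the impatience that a surviving corpus can bear.

This bears on the survival mechanisms of \cite{P}. A mechanism that only changes the parameters of the commons, such as a higher productivity $\pi$, changes our constants. It leaves the rent at $O(1/m)$ for $m$ equal engines, and it does not prevent extinction when enough of them discount the future. In the game of schedules, protection that holds for every number of engines must change the game itself, for instance by capping the rates.

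\appendix
\section{A numerical instantiation}\label{sec:appendix}

We take the example of \cite[Appendix~A]{P}, where $\Phi$ is concave. The density is uniform, and $r=1$, $\omega=0.6$, $\kappa=0.3$, $\pi=1.2$, $\lambda_0=0.05$, $\delta=0.1$. Then $\eo=0.7$ and $e^*\approx0.738$. Shares are equal and $\rho=0$. On $[0,0.7]$ we have $\Qb=1/2$ and $\beta(e)=0.55-0.7e$. On $[0.7,1]$, with $y=e-0.4\in[0.3,0.6]$,
\[
\Qb=\frac{0.15}y,\qquad n=\frac{0.054\,(0.6-y)}{y^2},\qquad yn''+2n'=\frac{0.0648}{y^3}\ge0.3 .
\]

\paragraph{The constant-rate equilibrium does not resist pulses.} For $m\ge18$, the equilibrium rate $\hat e$ of \cite{P} lies in $(0.7,e^*)$. Put $q=\hat e/m$, $X=\hat e-q$, $x=N^*(\hat e)$ and $p=q\Qb(\hat e)/(n(\hat e)x)$. Define
\[
H(v)=v\,\Qb(X+v)+p\,b(X+v,x).
\]
The first-order condition for constant rates reads $H'(q)=0$, that is $\Qb\,(1-q/y)=p\,(\delta-(1-x)n')$. Substituting this into $H''$ gives
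\[
H''(q)=-\frac2y\,\Qb\Bigl(1-\frac qy\Bigr)+p(1-x)n''=\frac py\bigl[(1-x)(yn''+2n')-0.2\bigr].
\]
This is positive, because $1-x=\lambda(\hat e)/n(\hat e)>0.12/0.18=2/3$. So $H(q')>H(q)$ for some feasible $q'$ near $q$.

Let one engine play $q'$ when the fractional part of $t^2$ is below $\varepsilon$, and $q$ otherwise. For small $\varepsilon$, the argument of Step~3 shows that the volume converges to $1-\bar\lambda/\bar n$, where bars denote time averages. The engine's average payoff has derivative $x\,(H(q')-H(q))>0$ at $\varepsilon=0$. The deviation is therefore profitable, for every $m\ge18$.

\paragraph{The mean rate crosses the threshold.} Let $\mu$ and $p$ be as in Theorem~\ref{thm:exist}~(b). On $[0.7,1]$,
\[
-\frac{\beta'}{\Qb}=\frac1{0.15}\Bigl(0.1\,y+\frac{0.054\,(1.2-y)}{y^2}\Bigr).
\]
This is strictly decreasing, because the expression in parentheses has derivative $0.1-0.054\,(2.4-y)/y^3\le-0.35$. Hence $(I+p\beta)'/\Qb$ is strictly increasing, and $I+p\beta$ has no maximizer in $(0.7,1)$.

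Since $\beta>0$ on $[0,0.7]$ and $\int\beta\,d\mu=0$, the measure $\mu$ charges the point $1$, which is thus a maximizer. We have $\beta(0.7)=0.06$ and $\beta(1)=-0.15$. Comparing the points $1$ and $0.7$ gives $0.21\,p\le0.15\log2$, so $p<1/2$. Then $I+p\beta$ is strictly increasing on $[0,0.7]$. Therefore $\mu$ is carried by $\{0.7,1\}$, and $\int\beta\,d\mu=0$ fixes the weights at $5/7$ and $2/7$.

In the limit, the engines extract everything for two sevenths of the time and stay at the opt-out threshold otherwise. Their mean rate tends to
\[
\frac57\cdot0.7+\frac27=\frac{11}{14}\approx0.786>e^* .
\]
The corpus survives in these equilibria for every large $m$, with a rent of order $1/m$.

\end{document}
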